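# A UNIVERSAL IMPORTANCE SAMPLER FOR EXTREME QUANTILES OF MONOTONE SYMMETRIC STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Monte Carlo computation of the $p$'th quantile of a symmetric, coordinatewise non-decreasing function of $m$ i.i.d. real random variables. We construct an importance sampler that depends only on $m$ and $p$, can be simulated exactly, and serves every such function and every input distribution. When $1-p=\exp(-\beta m)$ with $\beta>0$ fixed, it attains a given relative error in the tail probability from $\exp(O(\sqrt m))$ evaluations of the function. No algorithm that sees the function only through evaluations, even adaptively chosen ones, can manage with $\exp(o(\sqrt m))$ in the worst case. More generally, we determine the logarithm of the worst-case cost, up to universal constants, for all $m\ge2$ and $p\ge 1-1/e$.

Keywords: quantiles, importance sampling, order statistics, convex minorant, query complexity.

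## 1 Introduction

Let $Y_1,\ldots,Y_m$ be i.i.d. real random variables with distribution function $G$, and let

$$X=g(Y_1,\ldots,Y_m),$$

where $g$ is Borel, symmetric, and non-decreasing in each argument. We call $X$ a *monotone symmetric statistic*. The problem is to compute its quantile $\alpha=\inf\{x:P(X\le x)\ge p\}$ for $p$ near 1. We say that a number $a$ is *$\varepsilon$-accurate at level $p$* if

$$P(X>a)\le(1+\varepsilon)(1-p)\quad\text{and}\quad P(X\ge a)\ge(1-\varepsilon)(1-p). \tag{1}$$

Many critical values are quantiles of this kind. The class contains sums with arbitrary tails, trimmed means, and U-statistics with monotone kernels. It also contains the one-sided Kolmogorov–Smirnov and higher criticism statistics, and every symmetric monotone rule for combining independent p-values. In manufacturing, the least time in which $m$ jobs with i.i.d. durations can be finished on parallel machines is another example.

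Conventional Monte Carlo needs on the order of $(1-p)^{-1}$ replications to achieve (1). Glynn (1996) showed that exponential twisting removes the exponential growth of this cost when $X$ is a light-tailed sum and $1-p=\exp(-\beta m)$. He also noted that the method requires the cumulant generating function of $X$ and a way to sample its twisted law. For a general statistic, neither is available.

Later work relaxes these requirements in several directions. Bucklew, Nitinawarat and Wierer (2004) and Chan and Lai (2007) use mixtures of twists for events defined through finite-dimensional sums with exponential moments. Lam (2012) treats an unknown monotone function of a sum. Egloff and Leippold (2010) and He et al (2021) tune a parametric sampler adaptively. Closest in aim are Bousquet (2012), who exploits monotonicity of a black-box function, and Deo and Murthy (2021), whose black-box sampler is asymptotically efficient under homogeneity and tail regularity conditions. Both hold the dimension fixed.

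We show that monotonicity and symmetry alone suffice, and we determine the resulting cost. Throughout,

$$m\ge2,\qquad q=1-p,\qquad \ell=\log(1/q)\ge1,$$

and $c,C$ denote positive universal constants that may change from line to line. Put

$$\Psi=\Psi(m,\ell)=\begin{cases}\min\{\ell,\ \ell^{1/2}+(\log m)^{2/3}\ell^{1/3}\}, & \ell\le m^2,\\[2pt] m\log(e\ell/m^2), & \ell>m^2.\end{cases} \tag{2}$$

We give one explicit sampler for the uniform variables that drive the simulation. Under it, Glynn's estimator is $\varepsilon$-accurate with probability at least $1-\delta$ after $e^{C\Psi}\varepsilon^{-2}\log(2/\delta)$ replications, for every monotone symmetric $g$ and every $G$ (Theorem 3). Conversely, any algorithm that learns about $g$ only by evaluating it needs at least $ce^{c\Psi}$ evaluations in the worst case, even for $\varepsilon=1/2$ and $\delta=1/4$ (Theorem 4).

In Glynn's asymptotic setting, the worst-case cost is therefore $\exp(\Theta(\sqrt{\beta m}))$. In general, as $p\to1$, it is $(1-p)^{-o(1)}$ if and only if $\ell/\log m\to\infty$. We have not tried to optimize the constants, and a sampler tailored to one known statistic can be much cheaper.

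## 2 The Basic Idea

Let $\Omega=\{u:0<u_1<\cdots<u_m<1\}$. Let $U=(U_1,\ldots,U_m)$ be the order statistics of $m$ independent uniform variables, and let $P$ be the law of $U$. By symmetry, $X$ has the same law as $f(U)$, where

$$f(u)=g(G^{-1}(1-u_1),\ldots,G^{-1}(1-u_m)).$$

This function satisfies $f(v)\ge f(u)$ whenever $v\le u$ coordinatewise. We call any such Borel function on $\Omega$ *monotone*. Conversely, every monotone $f$ comes from a monotone symmetric statistic of uniform inputs.

A Borel set $A\subset\Omega$ is a *lower set* if its indicator is monotone. The tail events $\{f>x\}$ and $\{f\ge x\}$ are lower sets.

Let $\tilde P$ be a law on $\Omega$ with likelihood ratio $L=dP/d\tilde P$. Draw $U^{(1)},\ldots,U^{(n)}$ independently from $\tilde P$, and set $X_i=f(U^{(i)})$ and $L_i=L(U^{(i)})$. The estimator that Glynn (1996) recommends for upper quantiles is

$$\tilde\alpha_n=\inf\Big\{x:\frac1n\sum_{i=1}^nL_iI(X_i>x)\le q\Big\}.$$

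We seek a single $\tilde P$, and a small $M$, such that

$$L(u)\le M\max\{P(A),q\}\quad\text{for every lower set $A$ and every } u\in A. \tag{3}$$

This condition gives a finite-sample guarantee with no smoothness assumption on the law of $X$.

**Theorem 1** *Suppose that (3) holds and $0<\varepsilon\le1/2$. Then, for every monotone $f$, the estimator $\tilde\alpha_n$ is $\varepsilon$-accurate at level $p$ with probability at least $1-2\exp(-n\varepsilon^2/(5M))$.*

**Proof:** Set
$$x_-=\inf\{x:P(X>x)\le(1+\varepsilon)q\},\qquad x_+=\inf\{x:P(X>x)\le(1-\varepsilon)q\}.$$
Every point of $[x_-,x_+]$ satisfies (1). The lower sets $A_-=\{f\ge x_-\}$ and $A_+=\{f>x_+\}$ satisfy $P(A_-)\ge(1+\varepsilon)q$ and $P(A_+)\le(1-\varepsilon)q$.

Write $\hat P(A)=n^{-1}\sum_iL_iI(U^{(i)}\in A)$. If $\hat P(A_-)>q$ and $\hat P(A_+)\le q$, then $\tilde\alpha_n\in[x_-,x_+]$.

Let $A$ be either set, and put $\mu=\max\{P(A),q\}$. The corresponding inequality can fail only through a one-sided deviation of $\hat P(A)$ from its mean $P(A)$ of size at least $2\varepsilon\mu/3$. By (3), the summands lie in $[0,M\mu]$ and have variance at most $M\mu^2$. Bernstein's inequality bounds the probability of that deviation by $\exp(-n\varepsilon^2/(5M))$. □

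Condition (3) persists when $q$ is increased. The same replications therefore serve, with the same guarantee, for any level between $1-1/e$ and $p$.

The smallest lower set containing $u$ is $\{v:v\le u\}$. Thus (3) asks us to oversample $u$ roughly in proportion to $1/P(U\le u)$. This is the sensitivity sampling principle of Langberg and Schulman (2010). The difficulty is to find a version of this weight that can be simulated and whose total mass is small.

## 3 A Universal Importance Sampling Distribution

We exponentially twist a fixed statistic $H$ that does not depend on $f$.

Put $N=m+1$. For $u\in\Omega$, set $u_0=0$ and $u_N=1$. Let $(z_k:0\le k\le N)$ be the greatest convex minorant of $(Nu_k:0\le k\le N)$. Its slopes $a_k=z_k-z_{k-1}$ are positive and non-decreasing, and they sum to $N$. Define

$$H(u)=-\sum_{k=1}^N\log a_k=\sum_{k=1}^N(a_k-1-\log a_k)\ge0. \tag{4}$$

For $0\le\theta<1$, let $\phi(\theta)=\log E\exp(\theta H(U))$ and

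$$\tilde P(du)=\exp(\theta H(u)-\phi(\theta))P(du). \tag{5}$$

The statistic $H$ is a version of the log-likelihood of Grenander's estimator of a decreasing density; see Groeneboom and Pyke (1983) for the null behavior of such statistics. Accordingly, (5) is a tempered form of the normalized maximum likelihood distribution of Shtarkov (1987).

Both $\phi$ and $\tilde P$ are explicit. Write $\lambda=1-\theta$ and $\gamma(s)=\Gamma(s)e^ss^{-s}$, and define

$$w_j=\frac{\gamma(\lambda j)}{\gamma(j)},\qquad h_0=1,\qquad h_k=\frac1k\sum_{j=1}^kw_jh_{k-j}. \tag{6}$$

Consider the following procedure.

1. Start with $k=N$. While $k>0$, choose $j\in\{1,\ldots,k\}$ with probability $w_jh_{k-j}/(kh_k)$, record $j$, and replace $k$ by $k-j$. Call the recorded values $b_1,\ldots,b_r$.
2. Draw $(d_1,\ldots,d_r)$ from the Dirichlet distribution with parameters $(\lambda b_1,\ldots,\lambda b_r)$.
3. Independently for each $i$, cut an interval of length $d_i$ at $b_i-1$ uniform points. Rotate the resulting block of $b_i$ spacings cyclically so that its $j$'th partial sum is at least $jd_i/b_i$ for every $j$. This rotation is a.s. unique.
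4. Concatenate the blocks in increasing order of $d_i/b_i$, and return the first $m$ partial sums.

Finally, put
$$R(\lambda)=\lambda^{-1/2}\log N+\lambda^{-1}.$$

**Theorem 2** *For $0\le\theta<1$, the output of this procedure has law (5), and $\phi(\theta)=\log(h_N/w_N)$. Moreover,*

$$\phi(\theta)\le CR(\lambda), \tag{7}$$

$$\phi(\theta)\le N\log\frac1{\lambda N}+CN\quad\text{if }\lambda\le1/N. \tag{8}$$

**Proof:** The blocks in step 4 are the faces of the convex minorant of the output. Hence
$$H=\sum_ib_i\log\frac{b_i}{Nd_i}.$$

We use Theorem 1 of Abramson and Pitman (2011), which builds on work of Sparre Andersen and Spitzer. Take $N$ exchangeable variables, no two distinct subsets of which have the same average a.s. Cut them into blocks whose sizes are the cycle lengths of an independent uniform permutation. Their theorem, applied after a change of sign, states that rotating and sorting the blocks as in steps 3 and 4 preserves the joint law.

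When $\lambda=1$, all $w_j$ and $h_k$ equal 1, so step 1 generates the cycle lengths of a uniform permutation. Before rotation, steps 2 and 3 generate $N$ uniform spacings. The output therefore has law $P$.

For general $\lambda$, only the law of $(b,d)$ changes. Relative to $\lambda=1$, step 1 has density $h_N^{-1}\prod_iw_{b_i}$, by telescoping. Step 2 has relative density
$$\frac{\Gamma(\lambda N)}{\Gamma(N)}\prod_i\frac{\Gamma(b_i)}{\Gamma(\lambda b_i)}d_i^{-\theta b_i}=\frac{w_N}{\prod_iw_{b_i}}e^{\theta H},$$
where we used $\Gamma(\lambda j)/\Gamma(j)=w_jj^{-\theta j}(\lambda^\lambda e^\theta)^j$. The product of the two densities is $(w_N/h_N)e^{\theta H}$. This proves the first two assertions.

Since $\Gamma'(s)/\Gamma(s)<\log s$, the function $\gamma$ is decreasing, and so $w_N\ge1$. Stirling's formula gives $\gamma(j)\ge j^{-1/2}$ and $\gamma(s)\le C(s^{-1/2}+s^{-1})$. Consequently,
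$$w_j\le C(\lambda^{-1/2}+\lambda^{-1}j^{-1/2}).$$
By (6), $h_N$ is the coefficient of $t^N$ in $\exp(\sum_{j\le N}w_jt^j/j)$. All coefficients are non-negative, so for every $t>0$,
$$\phi(\theta)\le\log h_N\le N\log(1/t)+\sum_{j\le N}w_jt^j/j.$$
Taking $t=1$ gives (7). If $\lambda\le1/N$, then $w_j\le C\lambda^{-1}j^{-1/2}$ for $j\le N$, and taking $t=\lambda N$ gives (8). □

Count a gamma variate or a special function value as one operation. The set-up (6) then takes $O(m^2)$ operations. Each replication, including its likelihood ratio, takes $O(m\log m)$ operations and one evaluation of $f$.

## 4 Efficiency Analysis

The main step is to show that a point can belong to a rare lower set only if $H$ is large there. For the application it is essential that $H(u)$ have coefficient exactly one in the leading term below.

**Lemma 1** *For every $u\in\Omega$ and $0<\lambda\le1$,*

$$-\log P(U\le u)\le H(u)+C\min\{N,\ R(\lambda)+\lambda H(u)\}. \tag{9}$$

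**Proof:** Write $H=H(u)$ and $V_k=NU_k$, with $V_0=0$ and $V_N=N$. Since $z_k\le Nu_k$, it suffices to bound $P(V\le z)$ from below. We divide the indices into blocks on which the slope of $z$ is nearly constant, by adaptive dyadic subdivision in the manner of Birman and Solomyak (1967). We then show that each block costs only a constant factor.

*The blocks.* Put $s_k=\log a_k$ and $\eta=1/32$. A dyadic interval is a set $J=\{(i-1)b+1,\ldots,ib\}$ with $i\ge1$ and $b$ a power of two. Let $J^*$ consist of $J$ and the $b$ integers on each side of it. Call $J$ *good* in either of two cases:

- $J$ is a singleton in $[1,N]$;
- $J^*\subset[1,N]$, and $s$ varies by at most $\eta b^{-1/2}$ on $J^*$.

The maximal good intervals partition $\{1,\ldots,N\}$. List them from left to right as $I_1,\ldots,I_r$, with lengths $b_i$ and right endpoints $k_i$, and put $k_0=0$. The first and last blocks are singletons.

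If a good interval has length $b\ge2$, then the two adjacent dyadic intervals of length $b/2$ are good. Hence

$$1/2\le b_{i+1}/b_i\le2. \tag{10}$$

If $J$ is the longer of two adjacent blocks, then $J^*$ contains both. Hence

$$\text{if }b_i\ge2,\text{ then $s$ varies by at most }\eta b_i^{-1/2}\text{ on each of }I_{i-1}\cup I_i,\ I_i\cup I_{i+1}. \tag{11}$$

*The number of blocks.* We claim that

$$r\le C(R(\lambda)+\lambda H). \tag{12}$$

The dyadic parent of a block is not good. So $r$ is at most twice the number of dyadic intervals that meet $[1,N]$, have length $b\in[2,2N]$, and are not good. For each such $b$, let
$$t_b=\lambda^{-1/2}b^{-1/2}+\lambda^{-1}b^{-3/4},\qquad K_b=\{k:|s_k|>t_b\}.$$

Since $s$ is non-decreasing, $K_b$ is the union of an initial and a final segment of $[1,N]$. Thus at most $|K_b|/b+5$ of the intervals of length $b$ have $J^*$ meeting $K_b$ or leaving $[1,N]$.

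For each remaining interval that is not good, $s$ stays in $[-t_b,t_b]$ on $J^*$ and increases there by more than $\eta b^{-1/2}$. Each index lies in at most three sets $J^*$, so there are at most $6t_bb^{1/2}/\eta$ of these intervals.

Summing over dyadic $b$ gives $\sum_b(5+6t_bb^{1/2}/\eta)\le CR(\lambda)$. Also, $k\in K_b$ implies $1/b\le\lambda\min\{s_k^2,|s_k|\}$. Summing a geometric series for each $k$, we obtain
$$\sum_b|K_b|/b\le2\lambda\sum_k\min\{s_k^2,|s_k|\}\le C\lambda H.$$
The last step uses (4) and the inequality $e^s-1-s\ge e^{-1}\min\{s^2,|s|\}$. This proves (12).

*The endpoints of the blocks.* Let $\bar a_i$ be the average of $a_k$ over $I_i$, and put
$$\sigma_i=\bar a_ib_i^{1/2},\qquad\Delta_i=z_{k_i}-V_{k_i}.$$
Note that $\Delta_0=\Delta_r=0$. Let $\mathcal B$ be the event that
$$\sigma_i/8\le\Delta_i\le\sigma_i/4\qquad(1\le i<r).$$
The increment of $V$ over $I_i$ is
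$$D_i=b_i\bar a_i(1+\omega_i),\qquad\omega_i=\frac{\Delta_{i-1}-\Delta_i}{b_i\bar a_i}.$$
By (10) and the monotonicity of the slopes, $\sigma_{i-1}\le\sqrt2\,\sigma_i$. Therefore $|\omega_i|\le\frac12b_i^{-1/2}$ throughout the box defining $\mathcal B$. In particular, every $D_i$ is positive there.

On this box, the density of $(V_{k_1},\ldots,V_{k_{r-1}})$ is

$$\frac{N!}{N^N}\prod_{i=1}^r\frac{D_i^{b_i-1}}{\Gamma(b_i)}\ \ge\ \prod_{i=1}^r\frac{\bar a_i^{\,b_i}(1+\omega_i)^{b_i-1}}{e\,\sigma_i}, \tag{13}$$

because $N!\ge N^Ne^{-N}$ and $\Gamma(b)\le b^{b-1/2}e^{1-b}$. Jensen's inequality gives $\prod_i\bar a_i^{\,b_i}\ge e^{-H}$.

Next, $b_i^{1/2}(1-\bar a_i/\bar a_{i+1})\le1$ for $i<r$. This is obvious when $b_i=1$, and follows from (11) otherwise. Summation by parts yields
$$\sum_ib_i\omega_i=-\sum_{i<r}\frac{\Delta_i}{\bar a_i}\Big(1-\frac{\bar a_i}{\bar a_{i+1}}\Big)\ge-\frac r4.$$
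We also have $\sum_ib_i\omega_i^2\le r/4$, and $\log(1+\omega)\ge\omega-\omega^2$ for $|\omega|\le1/2$. It follows that $\prod_i(1+\omega_i)^{b_i-1}\ge e^{-Cr}$.

The box has volume $\prod_{i<r}(\sigma_i/8)$, and $\sigma_r\le N$. Integrating (13) gives

$$P(\mathcal B)\ge N^{-1}e^{-H-Cr}. \tag{14}$$

*The interiors of the blocks.* Condition on endpoint values for which $\mathcal B$ holds. Consider a block with $b_i\ge2$, so that $1<i<r$. By (10) and (11), $\sigma_{i-1}\ge\sigma_i/2$. Hence both $\Delta_{i-1}$ and $\Delta_i$ are at least $\sigma_i/16$.

By (11), $a_k\ge\bar a_i(1-\eta b_i^{-1/2})$ on $I_i$, so $z$ lies at most $\eta\sigma_i$ below its chord over this block. The chord of $V$ therefore lies at least $\sigma_i/32$ below $z$.

Given the endpoints, the blocks are independent. Within this block, $V_{k_{i-1}+j}=V_{k_{i-1}}+D_iW_j$, where $W_1<\cdots<W_{b_i-1}$ are uniform order statistics. Since $D_i\le2\sigma_ib_i^{1/2}$, we have $V\le z$ on the block whenever
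$$b_i^{1/2}\max_j(W_j-j/b_i)\le1/64.$$
This event has positive probability for each $b_i\ge2$. By Smirnov's theorem (see Shorack and Wellner (1986)), its probability tends to $1-\exp(-2/64^2)$ as $b_i\to\infty$. It is therefore bounded below by a positive universal constant.

Combining this with (14) gives $P(V\le z)\ge N^{-1}e^{-H-Cr}$. The lemma follows from (12), together with $r\le N$ and $\log N\le\min\{N,R(\lambda)\}$. □

We now fix the twisting parameter $\theta=1-\lambda$ by taking

$$\lambda=\begin{cases}1,&\ell\le\log m,\\ \max\{\ell^{-1/2},\ (\ell^{-1}\log m)^{2/3}\},&\log m<\ell\le m^2,\\ m^2/(N\ell),&\ell>m^2.\end{cases} \tag{15}$$

**Theorem 3** *There is a universal constant $C$ such that, for all $m\ge2$ and $\ell\ge1$, the distribution given by (5) and (15) satisfies (3) with $M=e^{C\Psi}$. Consequently, for every monotone $f$, every $0<\varepsilon\le1/2$ and every $0<\delta<1$, the estimator $\tilde\alpha_n$ is $\varepsilon$-accurate at level $p$ with probability at least $1-\delta$ whenever*
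$$n\ge5e^{C\Psi}\varepsilon^{-2}\log(2/\delta).$$

**Proof:** If $\ell\le\log m$, then $L=1$ and $\Psi=\ell$, so (3) is immediate.

Otherwise, let $u$ belong to a lower set $A$, and put $t=\min\{-\log P(A),\ell\}$. Since $P(A)\ge P(U\le u)$, we have
$$H(u)\ge t-C\min\{N,\ R(\lambda)+\lambda\ell\}.$$
This is trivial when $H(u)\ge\ell$, and follows from Lemma 1 when $H(u)<\ell$. Because $\log L(u)=\phi(\theta)-\theta H(u)$ and $\theta t\ge t-\lambda\ell$, we obtain

$$\log L(u)+t\le\phi(\theta)+\lambda\ell+C\min\{N,\ R(\lambda)+\lambda\ell\}. \tag{16}$$

If $\log m<\ell\le m^2$, then (7) and (15) bound the right side by $C(\ell^{1/2}+(\log m)^{2/3}\ell^{1/3})$. The sum in parentheses is at most $2\ell$, and hence at most $2\Psi$.

If $\ell>m^2$, then (8) bounds the right side of (16) by $N\log(\ell/m^2)+CN\le C\Psi$.

Since $e^{-t}=\max\{P(A),q\}$, this proves (3). The last assertion follows from Theorem 1. □

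In particular, the second-moment bound behind Theorem 2 of Glynn (1996) can be achieved without additivity and without moment assumptions.

**Corollary 1** *Fix $\beta>0$ and let $p=1-\exp(-\beta m)$. For all sufficiently large $m$, uniformly over monotone symmetric $g$ and all $G$, the distribution given by (5) and (15) satisfies*
$$\tilde E[L^2I(X>\alpha)]\le\exp(-2\beta m+C\sqrt{\beta m}).$$

**Proof:** Since $P(X>\alpha)\le q$, condition (3) bounds the left side by $Mq^2$. Also, $\Psi\le2\ell^{1/2}$ once $(\log m)^4\le\ell\le m^2$. □

The argument extends to $k$ independent i.i.d. samples with sizes between 2 and $m$. Suppose that the statistic is symmetric within each sample and monotone in each sample, in either direction. This covers, for example, one-sided two-sample rank tests with monotone scores. Twist each sample independently with the same $\theta$. The bounds (7) and (9) then add over the samples, so the right side of (16) becomes $C(kR(\lambda)+\lambda\ell)$. Take $\lambda=\max\{(k/\ell)^{1/2},(k\ell^{-1}\log m)^{2/3}\}$, or use no twisting if this exceeds 1. Then (3) holds with
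$$\log M\le C\big((k\ell)^{1/2}+(k\log m)^{2/3}\ell^{1/3}\big).$$

## 5 A Matching Lower Bound

We now allow an arbitrary randomized algorithm. It is given $m$ and $p$, evaluates $f$ at adaptively chosen points of $\Omega$, and returns a number. Call it *valid* if, for every monotone $f$, its answer is $\frac12$-accurate at level $p$ with probability at least $3/4$. Its *cost* is the supremum, over monotone $f$, of the expected number of evaluations.

We use two standard devices: a testing argument and a Gilbert–Varshamov code.

**Lemma 2** *Let $A_1,\ldots,A_J$ be lower sets with $P(A_j)\ge2q$ for every $j$ and $P(A_i\cap A_j)\le q/(2J^2)$ for $i\ne j$. Then every valid algorithm has cost at least $J/2$.*

**Proof:** Let $A_0=\bigcup_{i<j}(A_i\cap A_j)$, so that $P(A_0)\le q/4$. Let $f_0$ and $f_j$ be the indicators of the lower sets $A_0$ and $A_0\cup A_j$. By (1), an accurate answer is at most 0 for $f_0$ and at least 1 for $f_j$.

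With the same random numbers, the runs on $f_0$ and $f_j$ agree unless the run on $f_0$ visits $A_j\setminus A_0$. Such a visit must therefore have probability at least $1/2$. The sets $A_j\setminus A_0$ are disjoint, so summing over $j$ gives the result. □

**Lemma 3** *For integers $r\ge1$ and $\nu\ge2$, there is a set $\mathcal C\subset\{0,\ldots,\nu-1\}^{2r}$ with $\nu^{r/8}\le|\mathcal C|\le\nu^r$ such that, for distinct $\xi,\xi'\in\mathcal C$,*
$$\sum_j\xi_j=r(\nu-1),\qquad\sum_j\max\{\xi_j,\xi_j'\}\ge r(\nu-1)+r/4.$$

**Proof:** Let $Z$ count the agreements between a fixed word and a uniform word in $\{0,\ldots,\nu-1\}^r$. Since $E(\nu+1)^Z=2^r$,
$$P(Z\ge3r/4)\le2^r(\nu+1)^{-3r/4}\le\nu^{-r/8}.$$
Greedy selection therefore yields at least $\nu^{r/8}$ words, any two of which differ in at least $r/4$ places. Append to each word $(\xi_j)$ the word $(\nu-1-\xi_j)$. □

**Theorem 4** *There is a universal constant $c>0$ such that, for all $m\ge2$ and $\ell\ge1$, every valid algorithm has cost at least $ce^{c\Psi}$.*

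**Proof:** Distinguishing $f\equiv0$ from $f\equiv1$ already costs at least $1/2$. We may therefore assume that $\Psi$, and hence $\ell$, exceeds a large universal constant. Write $(m)_K=m!/(m-K)!$. We construct the sets required by Lemma 2 in two ways.

*Extreme order statistics.* Let $r$ and $\nu$ be integers with

$$1\le r\le m/2,\qquad\nu\ge2,\qquad8r\nu\le\ell^{1/2}. \tag{17}$$

Put $K=2r$ and $\rho=40\log\nu$, and take $\mathcal C$ from Lemma 3. For $\xi\in\mathcal C$ and a parameter $s\ge0$, define
$$y_j=m^{-1}\exp\{-s-\rho((K-j)\nu+\xi_j)\},\qquad A_\xi=\{u:u_j\le y_j\text{ for }1\le j\le K\}.$$
Then $y_j\le y_{j+1}/2$ and $y_K\le1/m$. The number $\pi=(m)_K\prod_jy_j$ does not depend on $\xi$.

The event $A_\xi$ occurs if one uniform variable falls in each interval $(y_j/2,y_j]$ and all the others exceed $y_K$. Hence
$$P(A_\xi)\ge\pi2^{-K}(1-1/m)^{m-K}\ge\pi e^{-3r}.$$
For $\xi'\ne\xi$, a union bound over ordered $K$-tuples of the uniform variables gives
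$$P(A_\xi\cap A_{\xi'})\le(m)_K\prod_j\min\{y_j,y_j'\}\le\pi e^{-\rho r/4}.$$

At $s=0$, the inequality $(m)_K\ge(m/e)^K$ and (17) give
$$-\log(\pi e^{-3r}/2)\le6r+160r^2\nu\log\nu\le64r^2\nu^2\le\ell.$$
We can therefore choose $s\ge0$ so that $\pi e^{-3r}=2q$. Each intersection then has probability at most $2qe^{3r}\nu^{-10r}\le q/(2\nu^{2r})$. By Lemma 2, the cost is at least $\nu^{r/8}/2$.

Now take
$$r=\lfloor\min\{m/2,\ \ell^{1/2}/16\}\rfloor,\qquad\nu=\lfloor\ell^{1/2}/(8r)\rfloor,$$
which satisfy (17). If $\ell>m^2$, then $r\ge m/32$ and $\nu\ge\max\{2,\ell^{1/2}/(8m)\}$. In this case $r\log\nu\ge c\Psi$, as required. If $\ell\le m^2$, then $r\log\nu\ge c\ell^{1/2}$.

Put $\tau=\log m$ and $\Phi=\min\{\ell,\tau^{2/3}\ell^{1/3}\}$. For $\ell\le m^2$ we have $\Psi\le\ell^{1/2}+\Phi$, so only the case $\Phi>\ell^{1/2}$ remains. There $\ell<\tau^4$ and $\Psi/2\le\Phi\le\tau^2$. In particular, both $\Phi$ and $m$ are large.

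*Intermediate order statistics.* Let $\rho\ge1$ be a large universal constant and $\kappa\le1/2$ a small one, to be chosen in that order. Set
$$r=\lfloor\kappa\Phi\rfloor,\qquad K=2r,\qquad B=\max\{1,10K/\tau\}.$$
Since $\Phi$ is large, we may assume $r\ge1$. Put $k_0=1$ and, for $1\le j\le K$,
$$b_j=\lceil(100\rho B)^2e^{j/B}\rceil,\qquad k_j=k_{j-1}+b_j,\qquad t_j=\rho\sum_{i=j}^Kb_i^{-1/2},\qquad\zeta_j=\sum_{i\le j}\frac{b_i}{1+t_i}.$$
Summing a geometric series gives $t_j\le5\rho Bb_j^{-1/2}\le1/20$. Since $K\le\tau^2$, $B\le10\tau$ and $K/B\le\tau/10$, we also have, for large $m$,

$$k_K\le C\rho^2\tau^4m^{1/10}\le m^{1/2}. \tag{18}$$

Take $\mathcal C$ from Lemma 3 with $\nu=2$. For $\xi\in\mathcal C$ and a parameter $0<v\le1$, define the lower set
$$A_\xi=\{u:mu_1\le v,\ \ mu_{k_j}\le\zeta_j-\xi_jb_j^{1/2}\text{ for }1\le j\le K\}.$$
Let $S_1<S_2<\cdots$ be the points of a unit rate Poisson process. Let $E_\xi$ be the event obtained by replacing each $mu_i$ by $S_i$ in this definition.

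Write $k=k_K$. The ratio of the density of $(mU_1,\ldots,mU_k)$ to that of $(S_1,\ldots,S_k)$ at $y$ is
$$(m)_km^{-k}(1-y_k/m)^{m-k}e^{y_k}.$$
Our events force $y_k\le k$, so by (18) this ratio lies in $[e^{-2},e]$ on them. It thus suffices to estimate the Poisson probabilities.

The increments $T_j=S_{k_j}-S_{k_{j-1}}$ are independent gamma variables with shapes $b_j$ and rate 1, and they are independent of $S_1$. Let $Q$ be the law under which their rates are changed to $1+t_j$. Put
$$W_j=b_j^{-1/2}(\zeta_j-T_1-\cdots-T_j).$$
By the definition of $t_j$, the likelihood ratio of the original law with respect to $Q$ is

$$\prod_j(1+t_j)^{-b_j}e^{t_jT_j}=\exp\Big(-D-\rho\sum_jW_j\Big), \tag{19}$$

where
$$D=\sum_jb_j\Big(\log(1+t_j)-\frac{t_j}{1+t_j}\Big)\le\sum_jb_jt_j^2\le25\rho^2B^2K.$$

Set $\pi=(1-e^{-v})e^{-D-\rho r}$. On $E_\xi\cap E_{\xi'}$ we have $S_1\le v$ and $W_j\ge\max\{\xi_j,\xi_j'\}$ for all $j$. By (19), Lemma 3 and the density comparison,

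$$P(A_\xi\cap A_{\xi'})\le\pi e^{1-\rho r/4}\qquad(\xi\ne\xi'). \tag{20}$$

In the other direction, $b_j^{1/2}\ge100$. So $E_\xi$ occurs if $S_1\le v$ and
$$\xi_j+0.01\le W_j\le\xi_j+0.02\qquad(1\le j\le K).$$
Given the earlier constraints, the $j$'th asks that $T_j$, standardized under $Q$, fall in a subinterval of $[-2,2]$ of length at least $0.01$. By Stirling's formula, standardized gamma densities with shape at least $10^4$ are uniformly bounded below on $[-2,2]$. All $K$ constraints therefore hold with $Q$-probability at least $e^{-Cr}$, where $C$ does not depend on $\rho$. Using (19) and the density comparison again, we get

$$P(A_\xi)\ge\pi e^{-\rho r/25-C_1r} \tag{21}$$

for a universal constant $C_1$ that does not depend on $\rho$.

Fix $\rho$ so large that the right side of (20) is at most $4^{-r-1}$ times the right side of (21) for every $r\ge1$. At $v=1$, minus the logarithm of half the right side of (21) is at most
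$$C\rho^2B^2K\le C\rho^2(K+K^3/\tau^2)\le C\rho^2\kappa\ell.$$
Here we used $K\le2\kappa\Phi$, $\Phi\le\ell$ and $\Phi^3\le\tau^2\ell$. Fix $\kappa$ so small that this bound is at most $\ell$.

We can then choose $v\in(0,1]$ so that the right side of (21) equals $2q$. The intersections have probability at most $q/(2\cdot4^r)\le q/(2|\mathcal C|^2)$. By Lemma 2, the cost is at least $2^{r/8}/2$. Since $r\ge\kappa\Phi/2\ge\kappa\Psi/4$, the proof is complete. □

Neither structural assumption can be dropped, because the proof of Lemma 2 applies to any class of events closed under unions and intersections.

- Without monotonicity, take $\lfloor1/(2q)\rfloor$ disjoint events of probability $2q$. The cost is then of order $1/(1-p)$.
- Without symmetry, let $\nu=2$ and require the $j$'th unsorted uniform variable to be at most $\exp(-s-12\xi_j)$ for $j\le2r$. If $2r\le m$ and $12r+1\le\ell$, we can choose $s\ge0$ so that each event has probability $2q$. The intersections then have probability at most $2qe^{-3r}\le q/(2\cdot4^r)$. The cost is therefore at least $c\exp(c\min\{m,\ell\})$.

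Thus, when $1-p=\exp(-\beta m)$, either assumption alone leaves a worst-case cost that is exponential in $m$. Theorems 3 and 4 show that the two together reduce it to $\exp(\Theta(\sqrt m))$, and that the non-adaptive twist (5) attains this order.
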